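# Selective Learning with an Open-Ended Window

Claude

*Autonomous unpublished manuscript*

## Abstract

In the selective learning problem of Qiao and Valiant, a learner watches an arbitrary sequence of $n$ data points. At some moment it names one of $m$ models together with a window of future points, and it is compared to the best model on that window. Even for two models, the excess risk decays only logarithmically in $n$. We ask how much of this difficulty comes from announcing the end of the window in advance. Our learner still commits to a model before the window opens, but it closes the window when it wishes.

This change improves the rate exponentially. We give an algorithm, *cascaded exponential weights*, with expected excess risk $O(m)\cdot n^{-\Omega(1/(m\log m))}$, and we prove a lower bound of $m^{-O(1)}\cdot n^{-O(1/(m\log m))}$ for all learners. Thus the optimal risk is polynomially small for every fixed $m$, with exponent $\Theta(1/(m\log m))$. It beats every power of $1/\log n$ exactly when $m=o(\log n/(\log\log n)^2)$. For large classes, such as $m\ge n$, an open-ended window helps by at most a constant factor. The algorithm also gives a polynomial rate for the open-ended version of selective mean prediction.

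## 1 Introduction

We consider a learner that must deploy a single model on a data stream about which nothing is assumed. In *selective learning* [QV19, QV21], the learner chooses when to deploy and for how long, and it competes with the model that turns out to be best over that period. Vanishing excess risk is possible, but convergence is slow. With only two models, reaching excess risk $\epsilon$ takes a stream whose length is exponential in a power of $1/\epsilon$.

The learner in this problem makes two commitments at once: one to a model and one to a duration. High switching costs explain the first. The second is less natural, since a deployed model can often be monitored and retired at a convenient moment. We therefore ask:

> *How small can the excess risk be if the learner names the model in advance, but may end the window at any time?*

Such a learner succeeds if its model is nearly the best on *some* interval that begins at the moment of commitment. The obvious strategies do not achieve this. A random model fails if another model dominates throughout, and the best model so far fails after a change in the data. The algorithm of [QV21] can be run at about $\log n$ timescales, and one might hope that each timescale gives a separate chance of success. However, the timescales may recommend different models, and on worst-case data there is no independence between their failures.

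We show that the chances can nevertheless be made to multiply. The algorithm trains each timescale on the failures of the finer ones. Each time the horizon grows by a factor of $\mathrm{poly}(m)$, its failure bound shrinks by a factor of $1-\Omega(1/m)$. We also show that no learner does substantially better.

### 1.1 Problem Setting

Following [QV21], we identify a model with its loss function. The model class is $\mathcal L=\{\ell_1,\dots,\ell_m\}$, where $m\ge2$ and $\ell_a:\mathcal Z\to[0,1]$.

**Problem 1 (Open-Ended Selective Learning).** A sequence $z\in\mathcal Z^n$ is fixed in advance and revealed one point at a time. After seeing $t\in\{0,\dots,n-1\}$ points, for a $t$ of its choice, the learner commits to a model $\ell_i$. It keeps observing, and it closes the window after $w\in[n-t]$ further points, where $w$ may depend on those points. Its excess risk is
$$\frac1w\sum_{s=t+1}^{t+w}\ell_i(z_s)-\min_{a\in[m]}\frac1w\sum_{s=t+1}^{t+w}\ell_a(z_s).$$

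Let $\mathrm{OPT}(n,m)$ be the minimax expected excess risk, where the expectation is over the randomness of the learner. The original problem, which we call the *announced-window* problem, requires $w$ to be declared together with $i$.

Every loss matrix in $[0,1]^{m\times n}$ arises from an instance: take $\mathcal Z=[0,1]^m$ and let the models be the coordinates. So we describe hard instances by their losses. Duplicating a row shows that $\mathrm{OPT}(n,m)$ is non-decreasing in $m$.

### 1.2 Overview of Results

**A polynomial rate.** Our main algorithmic result is the following.

**Theorem 1.** *Let $\gamma_m=1/(28m\ln(4m))$. There is an open-ended learner that, on every instance, has excess risk at most $1/n$ with probability at least $1-2m\,n^{-\gamma_m}$. If the losses are binary, its excess risk is zero with this probability. In particular,*
$$\mathrm{OPT}(n,m)\le 3m\,n^{-\gamma_m}.$$

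We prove Theorem 1 in Section 2. The only randomness of the learner is its starting time, which does not depend on the data. The result does not rely on short windows: treating $\lfloor\sqrt n\rfloor$ consecutive points as one forces $w\ge\lfloor\sqrt n\rfloor$ and only halves the exponent.

The best guarantee previously available for Problem 1 is the announced-window bound of [QV21, Theorem 1],
$$O\left(\frac{\log\log m+\log\log n}{\log n}\right).\tag{1}$$
No announced-window learner can approach Theorem 1. An $\Omega(1/\log n)$ lower bound for two models appears in [QV21] for non-adaptive learners and in [BCC26]. To keep the separation self-contained, we prove a $1/\mathrm{polylog}(n)$ lower bound in Appendix C.

**The optimal exponent.** The dependence of $\gamma_m$ on $m$ cannot be improved.

**Theorem 2.** *There are absolute constants $c_1,c_2>0$ such that for all $n\ge1$ and $m\ge2$,*
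$$\mathrm{OPT}(n,m)\ge c_1\,m^{-13}\,n^{-c_2/(m\ln m)}.$$
*This holds even if the learner sees the entire sequence before choosing $w$.*

The proof is in Appendix A. The main difficulty is that the starting time may depend on the data, so the learner can wait until some model has visibly begun a good run. We handle this by hiding each such run behind a self-affine walk for as long as it could be exploited.

The two theorems determine the class sizes for which an open-ended window escapes the logarithmic regime.

**Corollary 3.** *Let $m=m(n)\ge2$. Then $\mathrm{OPT}(n,m)=(\log n)^{-\omega(1)}$ if and only if $m=o(\log n/(\log\log n)^2)$.*

**Large model classes.** For larger $m$, the factor $m^{-13}$ in Theorem 2 is wasteful. A different construction, given in Appendix B, shows that the advantage of the open-ended learner disappears.

**Theorem 4.** *For sufficiently large $n$ and all $m\ge(\ln n)^{180}$,*
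$$\mathrm{OPT}(n,m)=\Omega\left(\min\left\{\frac{\log(\log m/\log\log n)}{\log n},\,1\right\}\right).$$

Throughout this range, the bound is within a factor of $O(\log\log n)$ of (1), capped at $1$. If $m\ge\exp((\log n)^c)$ for a constant $c>0$, the two match, and both versions of the problem have risk $\Theta(\min\{\log\log m/\log n,1\})$.

**Mean prediction.** In selective mean prediction, the forecaster predicts the average of a sequence in $[0,1]^n$ over a future window. With an announced window, the optimal squared error is $\Theta(1/\log n)$ [Dru13, QV19]. In Section 3 we derive the following from Theorem 1.

**Theorem 5.** *A forecaster that announces its prediction first and closes the window at a time of its choice can achieve expected absolute error $O(n^{-c})$ on every sequence in $[0,1]^n$, where $c>0$ is an absolute constant.*

### 1.3 Related Work

The closest work is that of Qiao and Valiant [QV21], who proved (1) and a nearly matching lower bound for announced windows. It builds on the selective prediction results of [Dru13, QV19]. Liu and Qiao [LQ25] restrict the times at which a window may open. Brukhim, Cesa-Bianchi and Ciliberto [BCC26] study bandit feedback and bounded memory. In all of these works, the length of the window is fixed when the prediction is made. We are not aware of earlier work on Problem 1.

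Our algorithm borrows several ideas. Running exponential weights [LW94, Vov90] with one block of data per round is the idea behind the hybrid algorithm of [QV21]. A tree of such learners, one per timescale, is used for swap regret in [DDFG24, PR24]. There, every level sees the original losses and the levels are averaged, so the error is inversely proportional to the depth. Our levels are reweighted in the spirit of boosting [FS97], and the error is exponentially small in the depth. Our adaptive discretization is a one-dimensional use of the reweighting method of Chazelle and Welzl [CW89].

For independent random walks, the probability that a given walker never takes the lead is known in statistical physics as the laggard problem; see [BJM+03] and, for related first-passage exponents, [BK10]. That probability decays as a power of time. Theorems 1 and 2 can be read as determining the order of an analogous exponent for worst-case sequences, where the walker has to be chosen online.

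### 1.4 Discussion

**Further open problems.** The constants in the exponents of Theorems 1 and 2 are far apart, and we do not know the exact exponent even for $m=2$. A gap of $O(\log\log n)$ also remains at the lower end of the range of Theorem 4.

**Computation.** Our algorithm runs in time $\mathrm{poly}(n)\cdot\exp(O(m^4\log m))$, which is polynomial for fixed $m$. We do not know whether the same rate can be attained in time $\mathrm{poly}(n,m)$.

## 2 The Cascaded Exponential Weights Algorithm

In this section we prove Theorem 1. Set
$$B=(4m)^7,\qquad k=\lfloor\log_Bn\rfloor,\qquad T=B^{7m^2},\qquad\theta=\frac1{12m},\qquad Z_j=m(1+\theta)^j.$$
We assume $k\ge1$, since the theorem is trivial otherwise.

**Leaders.** Replace each loss by the integer $\lfloor n\ell_a(z_s)\rfloor$. For $t<u$, let $\mathrm{lead}(t,u)$ be the smallest index that minimizes the total rounded loss on $z_{t+1},\dots,z_u$. This model has excess risk at most $1/n$ on that window, and zero if the losses are binary.

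For each pair $\pi=(a,a')$ with $a<a'$, let $X_t^\pi$ be the difference between the cumulative rounded losses of $a$ and $a'$ after $t$ points. It lies in $G=\{-n^2,\dots,n^2\}$. The signs of the numbers $X_u^\pi-X_t^\pi$ determine $\mathrm{lead}(t,u)$. Let $\phi$ be this map from sign patterns to $[m]$, extended arbitrarily to patterns that cannot occur.

**Blocks.** Arrange the starting times $\{0,\dots,B^k-1\}$ in a $B$-ary tree. A block of level $j\in\{0,\dots,k\}$ has the form $Q=\{rB^j,\dots,(r+1)B^j-1\}$, and its *deadline* is $e(Q)=(r+1)B^j$. Let $Q_j(t)$ be the level-$j$ block containing $t$. The learner tries to name a model that equals $\mathrm{lead}(t,e(Q_j(t)))$ for at least one $j\in[k]$.

**Hypotheses.** Each block $P$ will receive a positive weight function $\omega_P^\pi$ on $G$ for each pair $\pi$. We use it to cut $G$ into *bins* from left to right. Each bin is the longest possible interval of weight at most $\omega_P^\pi(G)/T$, or a single point if that point alone is heavier. Any two consecutive bins together weigh more than $\omega_P^\pi(G)/T$, so there are at most $2T$ bins.

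A *hypothesis* $h=(h_\pi)_\pi$ for $P$ selects one bin for each pair, as a guess of where $X^\pi_{e(P)}$ will lie. The set $\mathcal H_P$ of hypotheses satisfies
$$|\mathcal H_P|\le(2T)^{m^2/2}\le B^{4m^4}.\tag{2}$$
At time $t\in P$, the hypothesis $h$ *abstains* if $X_t^\pi\in h_\pi$ and $|h_\pi|\ge2$ for some $\pi$. Otherwise, for every $\pi$, the sign of $y-X_t^\pi$ is the same for all $y\in h_\pi$, and $h$ *votes* for the model that $\phi$ assigns to these signs.

The *true hypothesis* $h_P^*$ consists of the bins containing the values $X^\pi_{e(P)}$. At each $t\in P$, it either abstains or votes for $\mathrm{lead}(t,e(P))$.

**Updates.** Each child $Q$ of $P$ will receive a distribution $p_Q$ over $\mathcal H_P$. The bin weights are passed *down* the tree. They equal $1$ at the root, and
$$\omega_Q^\pi(y)=\omega_P^\pi(y)\bigl(1+(T-1)\alpha_Q^\pi(y)\bigr),\qquad\alpha_Q^\pi(y)=\Pr_{h\sim p_Q}\bigl[y\in h_\pi,\ |h_\pi|\ge2\bigr].\tag{3}$$
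For $j\in[k]$, let $\mu_{t,j}(a)$ be the probability that $h\sim p_{Q_{j-1}(t)}$ votes for $a$ at time $t$. A second system of weights is passed *up* the tree: $W_{t,0}(a)=1$, and
$$W_{t,j}(a)=W_{t,j-1}(a)\,\bigl(1+\mu_{t,j}(a)\bigr)\,\mathbb I\bigl[a\ne\mathrm{lead}(t,e(Q_j(t)))\bigr].\tag{4}$$
Thus $W_{t,j}(a)$ is large when levels $1,\dots,j$ recommended $a$ strongly, yet $a$ led at none of their deadlines. Finally, if $P$ has level $j$, the cost of $h\in\mathcal H_P$ on a child $Q$ is
$$\mathrm{cost}_Q(h)=\frac1{|Q|}\sum_{t\in Q}\sum_{a=1}^mW_{t,j-1}(a)\,\mathbb I[h\text{ votes for }a\text{ at time }t].$$

> **Algorithm 1: Cascaded Exponential Weights**
>
> 1. Draw $t^*$ uniformly from $\{0,\dots,B^k-1\}$.
> 2. For $t=0,\dots,t^*$, after observing $z_1,\dots,z_t$, process the blocks $Q$ with first element $t$ in decreasing order of level:
>    - If $Q$ has a parent $P$, of level $j$, set $p_Q(h)\propto\exp\bigl(-\frac{4\theta}{Z_{j-1}}\sum_{Q'}\mathrm{cost}_{Q'}(h)\bigr)$, where $Q'$ ranges over the children of $P$ preceding $Q$.
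>    - Compute the weights $\omega_Q^\pi$, the bins, and $\mathcal H_Q$.
> 3. Commit to a model $i$ that maximizes $\sum_{j=1}^k\mu_{t^*,j}(i)$.
> 4. Close the window at the first $u>t^*$ with $\mathrm{lead}(t^*,u)=i$, or at $n$ if there is none.

The algorithm uses only past data, because $\mathrm{cost}_{Q'}$ is determined by the first $e(Q')\le t$ points. None of the quantities in Step 2 depends on $t^*$, so we regard them as defined for all blocks.

It would be simpler to let a hypothesis specify each $X^\pi_{e(P)}$ exactly. But the branching factor $B$ would then have to grow with $\log n$, and the resulting rate would not be polynomial. Bins avoid this at the price of abstentions. The first lemma shows that the price is small: by (3), a value that one level fails to resolve is resolved more finely below it.

**Lemma 6.** *For every $t$, $\ \max_{a}\sum_{j=1}^k\mu_{t,j}(a)\ge k/(2m)$.*

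*Proof.* Fix a pair $\pi$ and a block $Q$ with parent $P$. Every bin of $P$ with at least two points weighs at most $\omega_P^\pi(G)/T$. Hence
$$\sum_{y\in G}\omega_P^\pi(y)\,\alpha_Q^\pi(y)\le\omega_P^\pi(G)/T,$$
and (3) gives $\omega_Q^\pi(G)\le2\,\omega_P^\pi(G)$.

Apply this along the path from the root to $Q_0(t)$. Since $T^\alpha\le1+(T-1)\alpha$ on $[0,1]$, every $y\in G$ satisfies
$$T^{\sum_{j=1}^k\alpha^\pi_{Q_{j-1}(t)}(y)}\le\omega^\pi_{Q_0(t)}(y)\le2^k|G|\le B^{7k}.$$
The last step uses $|G|\le n^3\le B^{3(k+1)}\le B^{6k}$. By the choice of $T$, the sum in the exponent is at most $k/m^2$.

Take $y=X_t^\pi$ and add over the fewer than $m^2/2$ pairs. The abstention probabilities of the $k$ levels at time $t$ then sum to at most $k/2$. So $\sum_a\sum_j\mu_{t,j}(a)\ge k/2$, and the lemma follows. ∎

The second lemma takes the place of independence between timescales. In (4), weight is added to the recommended models and removed from the actual leader. The excess of the former over the latter is at most the regret against the true hypothesis.

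**Lemma 7.** *For every block $P$ of level $j$, $\ \frac1{|P|}\sum_{t\in P}\sum_aW_{t,j}(a)\le Z_j$.*

*Proof.* We use induction on $j$, and the case $j=0$ is immediate. Let $j\ge1$. By (4), each $t\in P$ satisfies
$$\sum_aW_{t,j}(a)\le\sum_aW_{t,j-1}(a)+\sum_a\mu_{t,j}(a)W_{t,j-1}(a)-W_{t,j-1}\bigl(\mathrm{lead}(t,e(P))\bigr).$$
Average this over $t$ in a child $Q$. The first term on the right is at most $Z_{j-1}$ by induction. The second becomes $\mathbb E_{h\sim p_Q}[\mathrm{cost}_Q(h)]$. The subtracted term is at least $\mathrm{cost}_Q(h_P^*)$, since $h^*_P$ votes only for the leader. Therefore
$$\frac1{|P|}\sum_{t\in P}\sum_aW_{t,j}(a)\le Z_{j-1}+\frac1B\sum_Q\Bigl(\mathbb E_{h\sim p_Q}[\mathrm{cost}_Q(h)]-\mathrm{cost}_Q(h_P^*)\Bigr).\tag{5}$$

We use the standard guarantee for exponential weights [CL06, Theorem 2.2]: with $N$ experts and learning rate $\eta$, the average regret on any sequence of $B$ cost vectors with entries in $[0,Z]$ is at most $\frac{\ln N}{\eta B}+\frac{\eta Z^2}8$. Our costs lie in $[0,Z_{j-1}]$, again by induction. With $\eta=4\theta/Z_{j-1}$ and (2), the last term of (5) is at most
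$$Z_{j-1}\left(\frac{m^4\ln B}{\theta B}+\frac\theta2\right)\le\theta Z_{j-1}.$$
Here we used $B\ge288m^6\ln B$, which holds because $\ln B\le14m$. This completes the induction. ∎

*Proof of Theorem 1.* Let $i_t$ be the model chosen when $t^*=t$. Call $t$ *bad* if $i_t\ne\mathrm{lead}(t,u)$ for all $u\in(t,n]$. If $t^*$ is not bad, the excess risk is at most $1/n$, and it is zero for binary losses.

For a bad $t$, every indicator in (4) equals $1$ at $a=i_t$. Lemma 6 and the inequality $1+\mu\ge2^\mu$ on $[0,1]$ give
$$W_{t,k}(i_t)=\prod_{j=1}^k\bigl(1+\mu_{t,j}(i_t)\bigr)\ge2^{k/(2m)}.$$
By Lemma 7 at the root, the fraction of bad times is at most
$$m\,e^{k/(12m)}\,2^{-k/(2m)}\le m\,e^{-k/(4m)}\le2m\,n^{-\gamma_m},$$
where the last step uses $k\ge\ln n/(7\ln(4m))-1$. ∎

## 3 Open-Ended Mean Prediction

To predict a mean, it suffices to find a value that the running average approaches from one side on some window and from the other side on another. The running average then has to pass close to that value.

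*Proof of Theorem 5.* Assume $n$ is large, and let $L=\lfloor\sqrt n\rfloor$ and $M=\lceil L^{\gamma_2/2}\rceil$. Group the first $L^2$ numbers into $L$ batches of size $L$, with averages $y_1,\dots,y_L$.

For each $p\in\{1/M,\dots,(M-1)/M\}$, run Algorithm 1 with horizon $L$ on two models, whose losses at step $s$ are $p$ and $y_s$. Use the same $t^*$ in all runs, and open the window after batch $t^*$. Call $p$ *low* if its run selects the constant model, and *high* otherwise. Declare $0$ low and $1$ high. Some low $p$ is followed by a high $p+1/M$, and the forecaster predicts this $p$.

By Theorem 1, with probability at least $1-4ML^{-\gamma_2}$, every run has excess risk at most $1/L$. In that case, among the windows of length at least $L$, one has average at least $p-1/L$ and one has average at most $p+1/M+1/L$. (For the endpoints $0$ and $1$, the corresponding statement is trivial.)

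Beyond length $L$, the running average moves by less than $1/L$ per step. So it visits $[p-1/L,\ p+1/M+1/L]$, and the forecaster closes the window at the first visit. The expected error is at most $1/M+1/L+4ML^{-\gamma_2}=O(n^{-\gamma_2/4})$. ∎

## A Proof of the General Lower Bound

We work with gains and convert them to losses at the end. Step $s$ is identified with the real interval $[s-1,s)$. A *window* is a non-empty interval $[t,t+w)$ with integer endpoints, and $|\cdot|$ denotes Lebesgue measure.

The instance has $O(\log n/\log m+1)$ timescales. At each of them, random models receive bonuses of decreasing sizes. From any starting time, only $O(1)$ bonuses per timescale, in expectation, can make their owners the leader. A given model misses each of these with probability $1-O(1/m)$, which explains the exponent.

The learner could try to exploit a bonus that is already being paid. To prevent this, we split the models into two *sides* $\sigma\in\{\pm1\}$, and pay bonuses only while the side of the owner is falling behind the other side. Until the end of this appendix, $m$ is larger than a suitable absolute constant.

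### A.1 The Mask

For a base-$m$ digit $d$, let $\chi(d)=-1$ if $d\in\{3,4,5\}$, and $\chi(d)=1$ otherwise. For real $y\ge0$, let $x(y)$ be the product of $\chi$ over the digits of $\lfloor y\rfloor$. Define the *deficit* of side $\sigma$ on a window $J$, and a density parameter, by
$$\delta_\sigma(J)=-\sigma\int_Jx(y)\,dy,\qquad\rho=(1-9/m)^{\log_mn}.$$

**Lemma 8.** *Let $I$ be a window with $|I|\le n$, and let $\sigma\in\{\pm1\}$. There is an integer $\lambda\in[|I|/(2m^2),\,|I|]$, depending only on $|I|$, and a union of steps $E\subseteq I$ such that:*

1. *$E$ lies in an interval of length $\lambda$, and $|E|\ge\rho\lambda$.*
2. *Every window $J$ with $|J|<\lambda$ satisfies $|J\cap E|\le\max\{\delta_\sigma(J),0\}$.*

*Proof.* If $|I|<2m$, take $\lambda=1$ and let $E$ be any step of $I$. The second property is then vacuous.

Otherwise, let $P_v$ be the word formed by the values of $x$ on its first $m^v$ steps, viewed as a walk from $0$. Call a position of $P_v$ *clean* if all of its $v$ digits are at least $9$. We claim that the walk stays in $[0,(m-6)^v]$ and ends at $(m-6)^v$, and that each clean step goes up along a unit segment traversed by no other step.

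The claim holds for $P_0$, and for $P_1$, which moves $0\to3\to0\to m-6$. In general, $P_v$ is the concatenation of the words $\chi(d)P_{v-1}$ for $d=0,\dots,m-1$. By induction, copy $d$ stays within the segment traversed by step $d$ of $P_1$, scaled by $(m-6)^{v-1}$. The claim follows.

Let $v\ge0$ be the largest integer with $2m^{v+1}\le|I|$, and let $\lambda=m^v>|I|/(2m^2)$. Then $I$ contains an interval $[rm^{v+1},(r+1)m^{v+1})$, on which $x$ reads $\pm P_{v+1}$. Using either the digits $0,1,2$ or the digits $3,4,5$, we find three consecutive intervals of length $\lambda$ on each of which $-\sigma x$ reads $P_v$. Let $E$ consist of the clean steps of the middle interval. Then $|E|=(m-9)^v\ge\rho\lambda$.

A window $J$ shorter than $\lambda$ that meets $E$ lies within these three intervals. On $J$, the walk of $-\sigma x$ traverses $|J\cap E|$ distinct unit segments exactly once each, all upward. Its net displacement $\delta_\sigma(J)$ is therefore at least $|J\cap E|$. ∎

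### A.2 The Hard Instance

Set
$$b=\lceil m^{1/4}\rceil,\qquad R=b^3,\qquad H=\lfloor\log_bn\rfloor,\qquad g=\lfloor m/46\rfloor.$$
Let $C$ be the least integer with $(3/4)^C\le b^{-11}$. As $m$ is large, we have $b\ge16$, $C+1\le b$, and $(2R+1)(C+1)\le g/4$. Partition the models into two sides of $23$ *teams* each, with at least $g$ models per team. Index the teams of each side modulo $23$.

**Bonuses.** For each level $j\in\{0,\dots,H\}$ and each $r\ge0$, the window $[rb^j,(r+1)b^j)$ is called *cell* $r$ of level $j$. Its *period* is $\lfloor r/R\rfloor$. Apply Lemma 8 to each cell and each side $\sigma$. This gives a set $E$ and a length $\lambda_j$ with $b^{j-9}\le\lambda_j\le b^j$.

Cut $E$ from left to right into $2(C+1)$ pieces of equal measure. Consecutive pairs of pieces form the two *halves* of the *bonuses* $(\sigma,j,r,c)$, for $c=0,\dots,C$. A bonus *begins* at the left end of its first half and *ends* at the right end of its second half. Its *size* is
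$$S=b^j\left(1-\frac{r\bmod R}{2R}\right)\left(\frac34\right)^c\in\left[\tfrac38b^{j-11},\ b^j\right].\tag{6}$$

Each bonus has an *owner* and an independent fair *coin*. The owner receives $S/2$ at a uniform rate during the first half. If the coin shows heads, it receives another $S/2$ during the second half. It later repays each of these amounts, at a uniform rate, during the corresponding half of bonus $(\sigma,j,r+R,c)$.

**Owners.** Owners are assigned in order of beginning time, with a fixed rule for ties, and independently of the coins. The owner of $(\sigma,j,r,c)$ is uniform among those members of team $j\bmod23$ of side $\sigma$ that, among the bonuses assigned so far,

- own no level-$j$ bonus in cells $r-2R,\dots,r$, and
- own at most $4(H+1)/g$ bonuses that have not yet ended.

The first rule excludes at most $(2R+1)(C+1)\le g/4$ models. The second also excludes at most $g/4$, because each side has at most one unfinished bonus per level. So at least $g/2$ models are always eligible.

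A bonus is *running* at time $t$ if it begins before $t$ and ends after $t$. By the second rule, applied to the last of them to be assigned, a model owns at most $4(H+1)/g+1$ running bonuses.

**Basic properties.** Let $Y_j(a;J)$ be the net amount that model $a$, of side $\sigma$, receives from level $j$ during a window $J$.

- **(P1)** $|Y_j(a;J)|\le b^j$.
- **(P2)** If $|J|<b^{j+2}$, the level-$j$ transactions of $a$ during $J$ all concern one bonus, and they are either all payments or all repayments.
- **(P3)** If $|J|<\lambda_j$, then $|Y_j(a;J)|\le(2b^{10}/\rho)\max\{\delta_\sigma(J),0\}$.

For (P1), note that $a$ repays each level-$j$ bonus before receiving the next one, so its balance stays in $[0,b^j]$. For (P2), the cells in which $a$ transacts are at least $R>b^2$ apart, while $J$ meets at most $b^2+1$ consecutive cells. For (P3), transactions take place only on the sets $E$, at rate at most
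$$\frac{b^j(C+1)}{\rho\lambda_j}\le\frac{b^{10}}\rho.$$
The window $J$ meets at most two cells, and Lemma 8 applies to each.

**Losses.** Let $\Lambda=2(H+1)b^{10}/\rho$ and $K=b^{24}\Lambda$. The *gain* of model $a$, of side $\sigma$, on a window $J$ is
$$\Gamma(a;J)=-K\,\delta_\sigma(J)+\sum_{j=0}^HY_j(a;J).$$
This is additive in $J$, and it lies in $[-2K,2K]$ for a single step. The loss of $a$ at step $s$ is $\frac12-\Gamma(a;[s-1,s))/(4K)\in[0,1]$.

### A.3 Analysis

Fix a time $t$ and a model $i$, of side $\sigma$. Let $\mathcal F_t$ record the owners of the bonuses that begin before $t$, and the coins of those whose second halves begin before $t$. This information determines the first $t$ loss vectors.

Call a level-$j$ bonus of side $\sigma$ *relevant* if it begins in $[t,t+b^{j+2})$. A relevant bonus is *shielded* by an earlier relevant bonus of the same level if the earlier one shows heads and either

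- it lies in the same cell, or
- it has index $c=0$ and lies in an earlier cell of the same period.

By (6), the size of the shielding bonus exceeds the size $S$ of the shielded one by at least
$$\min\{S/3,\ b^j/(2R)\}\ge b^{j-12}.\tag{7}$$

Let $\mathcal E_{t,i}$ be the event that both of the following hold.

- **(E1)** Model $i$ owns no unshielded relevant bonus.
- **(E2)** Each bonus of $i$ running at $t$ shows tails, unless its second half began before $t$. Moreover, the next bonus in its cell, if there is one, shows heads.

**Lemma 9.** $\Pr[\mathcal E_{t,i}\mid\mathcal F_t]\ge\frac14\exp(-O((H+1)/m))$.

*Proof.* Condition (E2) prescribes at most two unrevealed coins for each running bonus of $i$. So it has conditional probability at least $4^{-4(H+1)/g-1}$. Given $\mathcal F_t$ and (E2), the coins of the relevant bonuses are independent, and each shows heads with probability at least $1/2$.

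Let $N$ be the number of unshielded relevant bonuses. At each level, the relevant bonuses lie in at most $b^2+1$ consecutive cells, and hence in at most two periods. At most one of these cells has a bonus $0$ that begins before $t$. That cell contributes at most $\sum_{c\ge0}2^{-c}=2$ to the expectation of $N$.

Number the other cells $v=0,1,\dots$ within each period. A relevant bonus with index $c$ in cell $v$ is unshielded with probability at most $2^{-v-c}$. So each period contributes at most $4$, and the conditional expectation of $N$ is at most $10(H+1)$.

Now fix all the coins, which determines the unshielded bonuses. Whatever the earlier assignments were, each of them goes to $i$ with probability at most $2/g$. Thus (E1) has probability at least $(1-2/g)^N$. By Jensen's inequality, the average of this over the coins is at least $(1-2/g)^{10(H+1)}$. The lemma follows since $g=\Theta(m)$. ∎

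**Lemma 10.** *On $\mathcal E_{t,i}$, model $i$ has excess risk at least $1/(16Kb^{14})$ on $J=[t,t+w)$ for every $w\in[n-t]$.*

*Proof.* Let $q=\lfloor\log_bw\rfloor$. Call level $j$ *low* if $j\le q-14$, *masked* if $\lambda_j>w$, and *visible* otherwise. Since $b^{j-9}\le\lambda_j\le b^j$, masked levels exceed $q$, and visible levels lie in $[q-13,q+9]$. So each team serves at most one visible level. Let $V(a)$ be the net amount that $a$ receives from visible levels during $J$.

We first find a model $a$ of side $\sigma$ with
$$V(a)\ge V(i)+b^{q-13}.\tag{8}$$

**Case 1: $V(i)\le b^{q-2}$.** The level $j=\max\{q-1,0\}$ is visible, $w<b^{j+2}$, and $J$ contains a whole cell of level $j$. Let $a$ be the owner of bonus $0$ of side $\sigma$ in that cell. By (6) and (P2), $V(a)\ge b^j/4\ge b^{q-1}/4$. This gives (8).

**Case 2: $V(i)>b^{q-2}$.** By (P1), the visible level $j$ of $i$ satisfies $j\ge q-1$, so $w<b^{j+2}$. By (P2), $V(i)$ consists of payments from a single bonus, of some size $S>b^{q-2}$. This bonus is either relevant or running at $t$.

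If it is relevant, it is shielded by (E1). The shielding bonus is paid in full during $J$, since it begins no earlier than $t$ and precedes the bonus of $i$. By (7) and (P2), its owner has $V(a)\ge S+b^{j-12}$, which gives (8).

If it is running, then $V(i)\le S/2$ by (E2). It is not the last bonus of its cell, because the last one has size at most $b^{j-11}\le b^{q-2}$. The set $E$ of that cell begins before $t$ and spans at most $\lambda_j\le w$, so the next bonus lies inside $J$. By (E2) and (P2), its owner has $V(a)=3S/4$. This again gives (8).

**The remaining levels.** Let $U(a')$ be the net amount that a model $a'$ receives from the low and visible levels together. By (P1) and (8),
$$U(a)-U(i)\ge b^{q-13}-4b^{q-14}\ge\tfrac12b^{q-13},\qquad\text{and}\qquad|U(a')|\le2b^{q+9}\ \text{ for all }a'.$$
Let $\delta=\delta_\sigma(J)$. By (P3), the masked levels contribute at most $\Lambda\max\{\delta,0\}$ in absolute value to each model of side $\sigma$.

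If $\Lambda\delta\le b^{q-13}/8$, it follows that $\Gamma(a;J)-\Gamma(i;J)\ge b^{q-13}/4$.

Otherwise $\delta>0$. Take any model $a'$ of the other side. Its deficit is $-\delta<0$, so the masked levels contribute nothing to it. Therefore
$$\Gamma(a';J)-\Gamma(i;J)\ge2K\delta-\Lambda\delta-4b^{q+9}\ge\tfrac18b^{q+11}-4b^{q+9}\ge b^{q+9}.$$

In either case some model gains at least $b^{q-13}/4$ more than $i$. Dividing by $4Kw<4Kb^{q+1}$ proves the lemma. ∎

*Proof of Theorem 2.* The event that the learner commits to $i$ at time $t$ depends only on $\mathcal F_t$ and on its private randomness. By Lemmas 9 and 10, however $w$ is chosen, the expected excess risk on the random instance is at least
$$\frac14e^{-O((H+1)/m)}\cdot\frac{\rho}{32(H+1)b^{48}}.$$
We have
$$H\le\frac{4\ln n}{\ln m},\qquad H+1\le m\,e^{H/m},\qquad\rho\ge n^{-18/(m\ln m)},\qquad b^{48}=O(m^{12}).$$
So the bound is $\Omega(m^{-13})\cdot n^{-O(1/(m\ln m))}$, and by averaging it holds on some fixed instance.

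It remains to treat $m$ below an absolute constant, where any polynomial lower bound for two models suffices. Give them losses $(1\pm\xi_s)/2$, for independent uniform signs $\xi_s$. With probability $\Omega(n^{-1/2})$, a simple random walk stays strictly positive for $n$ steps. So with this probability, the chosen model has excess risk at least $1/n$ on every available window. Hence $\mathrm{OPT}(n,m)=\Omega(n^{-3/2})$. ∎

## B Proof of the Large-Class Lower Bound

*Proof of Theorem 4.* Let
$$B=\left\lfloor\sqrt{\frac{\ln m}{5\ln\ln n}}\right\rfloor\ge6,\qquad k=\lceil\log_Bn\rceil,\qquad p=\frac1{8k^3}.$$
We show that $\mathrm{OPT}(n,m)\ge1/(8k)$, which implies the theorem. For large $n$,
$$p^{-(B^2+1)}\ln(4nk)\le(\ln n)^{5B^2}\le m.\tag{9}$$

**The hard instance.** At each level $j\in\{0,\dots,k-1\}$, divide the positive integers into blocks of length $B^j$. Mark each block for each model independently with probability $p$. The loss of a model at step $s$ is $j/k$, where $j$ is the lowest level at which the block containing $s$ is marked for it. If there is no such level, the loss is $1$.

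**Some model is good on every window.** By (9) and a union bound, the following holds with probability at least $3/4$. At each level, for each of the first $n$ runs of $B^2+1$ consecutive blocks, some model has the whole run marked.

For a window of length $w\le n$, let $j=\max\{\lfloor\log_Bw\rfloor-1,0\}$. The window meets at most $B^2+1$ blocks of level $j$. On the event above, some model has average loss at most $j/k$ on it.

**The chosen model is worse on every window.** Suppose the learner commits to $i$ at time $t$. Call a block *fresh* if it starts after step $t$. The marks of the fresh blocks are independent of this decision.

For i.i.d. non-negative variables with mean $p$, the probability that some running average exceeds $\beta$ is at most $p/\beta$; this is Doob's maximal inequality for reverse martingales. Take $\beta=1/(4k^2)$ and a union bound over the levels. With probability at least $1/2$, at every level and for every $N$, at most $\beta N$ of the first $N$ fresh blocks are marked for $i$. By linear interpolation between block ends, these blocks cover at most a $\beta$ fraction of any window opening at $t$.

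Fix such a window, and define $j$ as above. For $v\le j$, let $f_v$ be the fraction of the window covered by level-$v$ blocks marked for $i$. At most one non-fresh block per level meets the window. This requires $v\ge1$, in which case $w\ge B^{j+1}$. Thus $f_v\le\beta+B^{v-j-1}$, and the average loss of $i$ is at least
$$\frac1k\Bigl(j+1-\sum_{v=0}^j(j+1-v)f_v\Bigr)\ge\frac1k\Bigl(j+1-k^2\beta-\frac B{(B-1)^2}\Bigr)\ge\frac{j+1/2}k.$$

The two events hold together with probability at least $1/4$, and then every choice of $w$ has excess risk at least $1/(2k)$. ∎

## C Other Omitted Proofs

*Proof of Corollary 3.* If $m=o(\log n/(\log\log n)^2)$, then $\gamma_m\ln n=\omega(\log\log n)$, and Theorem 1 gives $\mathrm{OPT}(n,m)=(\log n)^{-\omega(1)}$.

Otherwise there is $c>0$ such that $m\ge m':=\lceil c\ln n/(\ln\ln n)^2\rceil$ for infinitely many $n$. Since $m'\ln m'=\Theta(\ln n/\ln\ln n)$, Theorem 2 gives $\mathrm{OPT}(n,m)\ge\mathrm{OPT}(n,m')\ge(\log n)^{-O(1)}$ for those $n$. ∎

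Finally, we record a weak form of the known announced-window lower bound, using a variant of the tree construction of [QV19].

**Proposition 11.** *For $m=2$ and $n\ge2$, every announced-window learner, adaptive or not, has expected excess risk $\Omega((\log n)^{-16})$ on some instance.*

*Proof.* Let $k=\lceil\log_2n\rceil$, and consider the dyadic tree over $[2^k]$. The root gets a uniform sign. Every other node is independently *reset* to a new uniform sign with probability $1/(2k)$, and otherwise copies its parent. If leaf $s$ has sign $\xi_s$, the two losses at step $s$ are $(1\pm\xi_s)/2$.

Condition on the choices $t$, $w$ and $i$ of the learner. At least $3/4$ of the window is covered by at most $16$ disjoint non-root dyadic blocks inside it. To see this, use single steps if $w<8$, and otherwise use blocks with length in $(w/16,w/8]$.

The resets in these subtrees are independent of the observed data. With probability at least $(4k)^{-16}$, the roots of all these blocks are reset to the sign that is unfavorable to $i$. Given this, each of their leaves has expected bias at least $(1-1/(2k))^k\ge1/2$ against $i$. The conditional expected excess risk is then at least $\frac34\cdot\frac12-\frac14=\frac18$. Since excess risk is non-negative, the proposition follows. ∎
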